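# The false-alarm floor of principal component pursuit with entry-wise constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Paffenroth *et al.* detect network anomalies from the support of the sparse matrix returned by principal component pursuit with entry-wise tolerances. They suggest a tolerance well above the noise to keep that support clean. We determine the limits of this suggestion. Consider an $m\times m$ matrix with a rank-$r$ background of bounded incoherence, sufficiently few anomalous or missing entries per row and column, and Gaussian noise of level $\sigma$. Use the standard weight $\lambda=m^{-1/2}$ and any uniform tolerance that is small relative to the background and lies between $6\sigma\sqrt{\log m}$ and $c\sigma(m/r)^{1/4}\log^{-3/2}m$. Then, with high probability, every solution has $\Theta(m^{3/2}\sqrt r)$ false alarms. If $r=m^{\beta+o(1)}$ with $0\le\beta<1$, the largest false alarm of the least-norm solution is at least $1-\frac12\sqrt{1-\beta}-o(1)$ times the largest noise entry. An explicit family attains this constant for every $\beta$. The count extends to sample correlation matrices of fixed-rank Gaussian latent models with more than $4m$ samples.**

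***Index Terms*—Anomaly detection, robust principal component analysis, support recovery, false alarms, lower bounds.**

## I. Introduction

We give sharp bounds on the false alarms raised by the pattern detector of Paffenroth, du Toit, Nong, Scharf, Jayasumana, and Bandara [1]. That detector, called eRPCA, splits a data matrix into a low-rank background $\hat L$, a sparse matrix $\hat S$, and a residual that obeys a tolerance $\epsilon_{ij}$ in each entry. Each nonzero entry of $\hat S$ is an alarm.

The stability theorem of [1] concerns the Frobenius error, but the application depends on the *support* of $\hat S$. For that purpose, Section III-B of [1] recommends a tolerance that exceeds the noise without dominating the background. One might hope to turn this advice into a support recovery theorem. We show that this is not possible, because the program spends the tolerance on shrinking the background.

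A heuristic calculation shows the mechanism. Suppose the background is a positive constant matrix. Lowering all its entries by $\delta$ saves $m\delta$ in nuclear norm and costs $\lambda\delta$ per alarm. The fit therefore sinks until there are $m/\lambda=m^{3/2}$ alarms, whatever the tolerance. The difficulty in proving this is that $\hat L$ is free to increase its rank. It might then hold those residuals exactly at the tolerance and raise no alarm at all.

Noiseless principal component pursuit (PCP) recovers both components exactly [2], [3]. Error bounds under noise appear in [4]–[6], and entry-wise bounds for a quadratic loss in [7]. Sign consistency is known for a smooth likelihood [8]. The lower bounds in [9] concern adversarial noise and feasible points that need not be minimizers. For the Lasso, unavoidable false discoveries are quantified in [10].

The closest work is that of Degraux, Peyré, Fadili, and Jacques [11], on $\ell_1$ minimization with an $\ell_\infty$ constraint. For sufficiently small noise, they show that a minimal dual certificate determines an "extended support," and they observe numerically that it exceeds the true support. Their theory has no low-rank term and gives no rate for the excess. To our knowledge, no lower bound on the number or size of the false alarms of eRPCA was previously available.

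Our contributions are a two-sided bound on the number of false alarms, a lower bound on their sizes, and an example that attains the latter bound. In effect, the tolerance saturates. Throughout the range we treat, the false alarms are, up to constants, at least those obtained by shrinking pure noise at a level near $\sigma\sqrt{\log(m/r)}$.

Several tools are borrowed. The dual certificate is that of [3], [5]. Comparing points on the edge of a tolerance tube with points outside it is the idea behind the $\nu$-property of support vector regression [12]. Sign-pattern counting for low-rank matrices is used in [13]. Our bound on sizes combines an invariance familiar from quantile regression [14] with conditioning on signs, as in [15].

Section II states the assumptions and the lower bounds. Section III gives the extremal example and a comparison with the Frobenius penalty. Section IV concludes, and the appendices contain the longer proofs.

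## II. Methods, Assumptions, and Procedures

### A. Background and Notation

We write $\|\cdot\|_*$, $\|\cdot\|$, and $\|\cdot\|_F$ for the nuclear, operator, and Frobenius norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ and the order $\preceq$ are entry-wise. The factorization norm $\gamma_2(E)$ is the least $\tau$ for which $E_{ij}=\langle x_i,y_j\rangle$ with all $\|x_i\|^2,\|y_j\|^2\le\tau$. It dominates $\|E\|_\infty$. The operator $\mathcal P_\Omega$ keeps the entries in $\Omega$, and $\mathcal S_\epsilon(x)=\operatorname{sign}(x)(|x|-\epsilon)_+$ acts entry-wise.

Let $\bar\Phi$ be the standard normal tail. Its hazard rate $-\bar\Phi'(x)/\bar\Phi(x)$ is increasing and lies between $x$ and $1+x_+$. Unless stated otherwise, $c$ and $C$ are positive absolute constants and $m$ is sufficiently large.

The data are $M=L_0+S_0+Z_0\in\mathbb R^{m\times m}$, observed on $\Omega$. Only the noise $Z_0$ is random. The program of [1] is

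$$\min_{L,S}\ \|L\|_*+\lambda\|S\|_1\quad\text{subject to}\quad|\mathcal P_\Omega(M-L-S)|\preceq\epsilon.\tag{1}$$

The tolerances are positive, with largest value $\bar\epsilon$ and smallest value $\underline\epsilon$.

For fixed $L$, the optimal $S$ is $\mathcal S_\epsilon(\mathcal P_\Omega(M-L))$. Thus $\hat L$ minimizes

$$\|L\|_*+\lambda\sum_{ij\in\Omega}\big(|M_{ij}-L_{ij}|-\epsilon_{ij}\big)_+.\tag{2}$$

Put $R=M-\hat L$. Optimality gives a matrix $Y\in\partial\|\hat L\|_*$, supported on $\Omega$, such that for $ij\in\Omega$,

$$Y_{ij}\in\begin{cases}\{0\}&|R_{ij}|<\epsilon_{ij},\\ \operatorname{sign}(R_{ij})\,[0,\lambda]&|R_{ij}|=\epsilon_{ij},\\ \{\lambda\operatorname{sign}(R_{ij})\}&|R_{ij}|>\epsilon_{ij}.\end{cases}\tag{3}$$

Let $\Gamma=\Omega\setminus\operatorname{support}(S_0)$ be the set of clean entries, and let $\Delta=\Gamma^c$. The set of *false alarms* is

$$F=\{ij\in\Gamma:\hat S_{ij}\ne0\}.$$

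### B. Assumptions

Let $L_0=\sum_{a=1}^r s_au_av_a^T$ be a singular value decomposition with $s_1\ge\dots\ge s_r>0$. Let $U$ and $V$ collect the singular vectors.

**(A1)** $L_0$ is incoherent in the sense of [1]:
$$\max_i\|U^Te_i\|^2\le\frac{\mu r}m,\qquad\max_i\|V^Te_i\|^2\le\frac{\mu r}m,\qquad\|UV^T\|_\infty\le\frac{\sqrt{\mu r}}m.$$

**(A2)** Each row and column contains at most $k$ entries of $\Delta$, and
$$k\le\frac1{32\lambda},\qquad k\le\frac m{60\mu r},\qquad\lambda\ge\frac{4\sqrt{\mu r}}m.$$

**(A3)** The tolerance does not dominate the background: $\bar\epsilon\le s_r\sqrt r/(16m)$.

Conditions (A1) and (A2) are of the kind that ensures exact noiseless recovery [3], [5]. They allow $S_0=0$, anomalies that form small cliques, and an unobserved diagonal. When the singular values are equal, $s_r\sqrt r/m$ is the root mean square entry of $L_0$.

The next definition lets us treat independent and Wishart noise together.

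*Definition (Smooth noise):* A random matrix $Z$ is *$\sigma$-smooth* if each of its two strict triangles has the following property. In some fixed order, and for some filtration $(\mathcal F_a)$, its entries are $X_a+\sigma g_a$. Here $X_a$ is $\mathcal F_{a-1}$-measurable, and $g_a$ is standard normal, $\mathcal F_a$-measurable, and independent of $\mathcal F_{a-1}$.

Independent Gaussian entries with arbitrary means and variances at least $\sigma^2$ qualify. So does the symmetric version of that model.

### C. The Number of False Alarms

Define
$$N:=\frac m\lambda\sqrt{\frac r\mu}.$$
This quantity depends on neither the noise level nor the tolerance.

*Theorem 2.1 (False-alarm floor):* Assume (A1)–(A3) and one of the following.

(a) $\lambda\le1/(3\sqrt m)$, and the entries in each strict triangle of $Z_0$ have a joint density.

(b) $Z_0=Z+E$, where $Z$ is $\sigma$-smooth, $E$ may depend on $Z$ in any way, and
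$$\sigma\le\bar\epsilon\le\frac{c\,\sigma}{(\lambda\sqrt r\,\mu^{5/2}\log^3m)^{1/2}}.\tag{4}$$

Let $\mathcal E$ be the event that $|\mathcal P_\Omega Z_0|\preceq\epsilon$ and, in case (b), that $\gamma_2(E)\le\bar\epsilon$. With probability at least $\mathbb P(\mathcal E)-m^{-2}$, every solution of (1) satisfies
$$|F|\ge N/9.$$
Conversely, whenever $|\mathcal P_\Omega Z_0|\preceq\epsilon/2$, every solution satisfies
$$|F|\le8(\bar\epsilon/\underline\epsilon)\sqrt\mu\,N.$$

*Proof:* See Appendix A. ∎

For independent $N(0,\sigma^2)$ noise we take $E=0$. Then $\|Z_0\|_\infty\le3\sigma\sqrt{\log m}$ with probability at least $1-m^{-5/2}$. With $\lambda=m^{-1/2}$, bounded $\mu$, and a uniform tolerance, the theorem gives

$$|F|=\Theta(m^{3/2}\sqrt r)\qquad\text{for}\qquad6\sqrt{\log m}\le\frac\epsilon\sigma\le\frac{c_\mu(m/r)^{1/4}}{\log^{3/2}m}.\tag{5}$$

There are at most $mk$ true anomalies. If $k=o(\sqrt{mr})$, the fraction of alarms that are false therefore tends to one. With $\lambda=1/(3\sqrt m)$, case (a) removes the upper limit on $\epsilon/\sigma$.

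### D. The Size of the False Alarms

Many false alarms would matter little if all were tiny. We next show that some are comparable to the largest noise entry. If (1) has several solutions, this subsection uses the one with the least $\|\hat L\|_F$.

Define the *effective threshold* $t$ by
$$m^2\bar\Phi(t)=N/100.\tag{6}$$
Condition (A2) gives $N\le m^2/4$, so $t$ is well defined.

*Theorem 2.2 (Saturation of the tolerance):* Let $Z_0$ have independent $N(0,\sigma^2)$ entries. Assume (A1)–(A3), $\underline\epsilon\ge3\sigma\sqrt{\log m}$, and either $\lambda\le1/(3\sqrt m)$ or (4). Fix $x\ge0$ and put $\nu=m^2\bar\Phi(t+x)$. With probability at least $1-3m^{-2}-e^{-\nu}$,
$$\#\{ij\in\Gamma:|\hat S_{ij}|>\sigma x\}\ge m^2\bar\Phi(t+x).\tag{7}$$
In particular, suppose that $\lambda\asymp m^{-1/2}$, $\mu$ is bounded, and $r=m^{\beta+o(1)}$ with $0\le\beta<1$. With probability tending to one,
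$$\|\mathcal P_\Gamma\hat S\|_\infty\ge\Big(1-\tfrac12\sqrt{1-\beta}-o(1)\Big)\|Z_0\|_\infty.\tag{8}$$

The proof uses the exact conditional law of the false alarms.

*Lemma 2.3:* Condition on $F$, on the signs $\zeta_e=\operatorname{sign}\hat S_e$ for $e\in F$, and on the noise outside $F$. These data determine numbers $\theta_e$, $e\in F$, such that
$$|\hat S_e|=\zeta_e(Z_0)_e-\sigma\theta_e.$$
The variables $\zeta_e(Z_0)_e/\sigma$ are conditionally independent, and each is a standard normal conditioned to exceed $\theta_e$.

*Proof:* Set $\sigma\theta_e=\epsilon_e+\zeta_e(\hat L-L_0)_e$, which gives the identity. Move the noise on $F$ to any other point of the orthant
$$O=\{z:\zeta_ez_e>\sigma\theta_e\text{ for all }e\in F\}.$$
In a neighborhood of $\hat L$, this changes (2) only by a constant. By convexity $\hat L$ remains a minimizer, and the old and new solution sets agree near $\hat L$. By convexity again, $\hat L$ remains the solution of least norm. Hence $\hat L$, $F$, and $\zeta$ are constant on $O$.

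Now fix a set $F_0$, signs $\zeta_0$, and the noise outside $F_0$. Any two orthants with signs $\zeta_0$ intersect. All noise values on $F_0$ that produce $(F,\zeta)=(F_0,\zeta_0)$ therefore produce the same $\hat L$. If such values exist, they form exactly one orthant $O$. All sets involved are semialgebraic, hence measurable, and Fubini's theorem gives the stated law. ∎

*Proof of Theorem 2.2:* Either alternative implies $N\ge m$ (for the first, see (13) below). The number of noise entries exceeding $\sigma t$ in magnitude is binomial with mean $N/50$. It is at most $N/25$ except with probability $e^{-N/150}$.

A false alarm with $\theta_e>t$ is such an entry. By Theorem 2.1, with probability at least $1-3m^{-2}$ there are therefore at least $N/9-N/25\ge N/15$ false alarms with $\theta_e\le t$.

Whether this count is reached is determined by the conditioning in Lemma 2.3. Since the hazard rate increases, each of these false alarms independently exceeds $\sigma x$ with conditional probability
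$$\frac{\bar\Phi(\theta_e+x)}{\bar\Phi(\theta_e)}\ge\frac{\bar\Phi(t+x)}{\bar\Phi(t)}=\frac{100\nu}N.$$
The conditional mean of the count in (7) is at least $6\nu$, and Chernoff's bound proves (7).

For (8), note that $t=(\sqrt{1-\beta}+o(1))\sqrt{\log m}$. For any small fixed $\delta>0$, the choice $x=(2-\sqrt{1-\beta}-\delta)\sqrt{\log m}$ makes $\nu\to\infty$. Finally, $\|Z_0\|_\infty=(2+o(1))\sigma\sqrt{\log m}$ in probability. ∎

### E. Latent Signal Models

In the application of [1], the snapshots of $m$ sensor signals are independent Gaussian vectors with covariance
$$\Sigma=AA^T+BB^T+\Sigma_0.$$
Here $A$ has low rank, $B$ is sparse, and $\Sigma_0$ is diagonal. We scale $\Sigma$ to have unit diagonal. The input $M$ is the Pearson correlation matrix of $n$ snapshots, and $\Omega$ consists of all off-diagonal entries.

*Corollary 2.4:* Fix $r$, $\mu$, and $\omega>0$, and allow constants to depend on them. Suppose that:

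- $L_0=AA^T$ has rank $r$, satisfies (A1), and has $s_r\ge\omega m$;
- the diagonal entries of $\Sigma_0$ are at least $\omega$;
- $S_0=BB^T+\Sigma_0$ has at most $\sqrt m/32$ nonzero entries per row;
- $n>4m$.

Take $\lambda=m^{-1/2}$ and a uniform tolerance with
$$C\sqrt{\frac{\log m}n}\le\epsilon\le\frac{c\,m^{1/4}}{\sqrt n\,\log^{3/2}m}.$$
With probability $1-O(m^{-2})$, every solution of (1) has $\Theta(m^{3/2})$ false alarms. For $\lambda=1/(3\sqrt m)$, the upper limit can be replaced by $\epsilon\le c$.

*Proof:* Put $n'=n-1$. The centered sample covariance $\hat\Sigma$ can be written as $\hat\Sigma_{ij}=\langle y_i,y_j\rangle/n'$, where the $y_i$ are the rows of a matrix with $n'$ independent $N(0,\Sigma)$ columns. Also, $M=D\hat\Sigma D$ with $D=\operatorname{diag}(\hat\Sigma_{ii}^{-1/2})$.

Bernstein's inequality gives $\|\hat\Sigma-\Sigma\|_\infty\le C\sqrt{\log m/n}$ with probability $1-m^{-2}$. We have $\gamma_2(\hat\Sigma)=\max_i\hat\Sigma_{ii}$ and
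$$M-\hat\Sigma=(D-I)\hat\Sigma D+\hat\Sigma(D-I).$$
On the same event, both $\gamma_2(M-\hat\Sigma)$ and $\|M-\Sigma\|_\infty$ are therefore $O(\sqrt{\log m/n})$.

It remains to check smoothness. Given $y_1,\dots,y_{i-1}$, the row $y_i$ is Gaussian with covariance $v_iI$, where $v_i\ge\lambda_{\min}(\Sigma)\ge\omega$. Hence $(\hat\Sigma_{ij})_{j<i}$ is conditionally Gaussian with covariance $v_i\hat\Sigma_{<i}/n'$, where $\hat\Sigma_{<i}$ is the leading block.

Let $\sigma=\omega/(4\sqrt{n'})$. If $\lambda_{\min}(\hat\Sigma_{<i})\ge\omega/16$, we can generate this vector by first drawing a Gaussian vector and then adding independent $N(0,\sigma^2)$ entries. If the eigenvalue condition ever fails, replace the remaining rows of the lower triangle of $\hat\Sigma-\Sigma$ by independent $N(0,\sigma^2)$ entries, and symmetrize. The resulting matrix $Z$ is $\sigma$-smooth.

A standard Gaussian $m\times n'$ matrix has least singular value at least $\sqrt{n'}-\sqrt m-u$, except with probability $e^{-u^2/2}$ [16]. Taking $u=\sqrt{n'}/4$ shows that $Z=\hat\Sigma-\Sigma$ except with probability $e^{-m/8}$. Now apply Theorem 2.1(b) with $E=M-\Sigma-Z$.

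The last claim follows from Theorem 2.1(a), since a nonsingular Wishart matrix has a density, and hence so do its correlations. ∎

## III. Results and Discussion

### A. An Example Attaining the Bounds

Let $\mathsf H$ be an $r\times r$ Hadamard matrix, let $d$ be an integer, and put $m=rd^2$. Consider
$$L_0=\rho\,\mathsf H\otimes\mathbf 1_{d^2}\mathbf 1_{d^2}^T,\qquad S_0=0,\qquad\lambda=m^{-1/2},\tag{9}$$
with every entry observed. Here $\mu=1$, $N=m^2/d$, and $\bar\Phi(t)=1/(100d)$.

*Theorem 3.1 (Sharpness):* In (9), suppose that $\log^3m\le r\le m/\log^3m$. Let the noise be independent $N(0,\sigma^2)$, and let the tolerance be uniform with $\epsilon\ge6\sigma\sqrt{\log m}$. For each $\rho\ge\rho_0(m,r,\sigma,\epsilon)$, with probability $1-o(1)$ as $m\to\infty$, every solution of (1) satisfies
$$|\hat S|\preceq\big|\mathcal S_{\sigma(t-C/t)}(Z_0)\big|.$$

*Proof:* See Appendix B. ∎

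Taking $r$ to be a power of two, we can arrange $r=m^{\beta+o(1)}$ for any $\beta\in[0,1)$. For $\epsilon$ in the range (5) and large $\rho$, Theorems 2.2 and 3.1 both apply. Equality then holds in (8), so its constant is optimal for every $\beta$.

The profile (7) is sharp as well. For $0\le x\le2\sqrt{\log m}$, the hazard rate bound gives $\bar\Phi(t+x-C/t)\le C_\beta\bar\Phi(t+x)$. In this example, the count in (7) is thus bounded by a binomial variable with mean at most $2C_\beta m^2\bar\Phi(t+x)$.

### B. Comparison with the Frobenius Penalty

The floor is caused by the entry-wise constraint. To see this, consider the competing program tested in [1], written with a scalar parameter $\epsilon$:
$$\min_{L,S}\ \|L\|_*+\lambda\|S\|_1+\frac\lambda{2\epsilon}\|\mathcal P_\Omega(M-L-S)\|_F^2.\tag{10}$$
It also returns $\hat S=\mathcal S_\epsilon(\mathcal P_\Omega(M-\hat L))$, so the two programs differ only in how they fit the background. The following statement is a routine primal-dual argument in the style of [8], included for comparison.

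*Proposition 3.2:* Assume (A1), (A2), and
$$\|Z_0\|_\infty+\|\mathcal P_TZ_0\|_\infty\le\epsilon/4,\qquad\|Z_0\|\le\epsilon/(2\lambda),$$
where $T$ is the tangent space defined in Appendix A. Suppose that the nonzero entries of $S_0$ have magnitude at least $2\epsilon$. If $L_0$ is replaced by $\rho L_0$ with $\rho$ sufficiently large, every solution of (10) has $\operatorname{support}(\hat S)=\operatorname{support}(\mathcal P_\Omega S_0)$.

*Proof:* See Appendix B. ∎

For independent Gaussian noise and $\lambda=m^{-1/2}$, the noise conditions hold with high probability once $\epsilon\ge24\sigma\sqrt{\log m}$. For such $\epsilon$ in the range (5), program (10) finds the support exactly, while (1) raises $\Theta(m^{3/2}\sqrt r)$ false alarms on the same data. This does not conflict with the synthetic experiments of [1], which measure root mean square error.

### C. Consequences for Choosing the Parameters

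Within the range (5), increasing $\epsilon$ cannot reduce the number of false alarms by more than a constant factor.

Increasing $\lambda$ lowers the floor, but it limits the patterns that can be reported. Suppose that the diagonal is unobserved and that $\hat S$ reports a rank-one pattern on $k$ sensors with the correct signs. By (3), $Y$ contains a block $\lambda(\zeta\zeta^T-I)$ with $\zeta\in\{\pm1\}^k$. Since $\|Y\|\le1$, this forces $\lambda\le1/(k-1)$. Wherever Theorem 2.1 applies, a weight small enough to report such a pattern thus costs at least $(k-1)\sqrt{r/\mu}/9$ false alarms per sensor on average.

Our results do not rule out thresholding $\hat S$ a second time. In the setting of (8), however, a second threshold that removes all false alarms must be at least $(1/2-o(1))\|Z_0\|_\infty$.

## IV. Conclusions and Future Directions

For bounded incoherence and tolerances in the range (5), we have found the order of the number of false alarms of eRPCA. We have also found the best constant in the lower bound for the largest false alarm. Neither depends on the tolerance. These results are asymptotic and make no numerical prediction for the 28-link network studied in [1].

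Two questions remain open. We do not know whether the upper limit in (4) is needed at $\lambda=m^{-1/2}$. Our assumptions also exclude the very sparse observation sets that arise when only neighboring links are correlated.

## Appendix A: Proof of Theorem 2.1

Call a clean entry *tight* if $|R_{ij}|\ge\epsilon_{ij}$, and a *boundary* entry if equality holds. The false alarms are the tight entries that are not boundary entries. We first show that there are many tight entries, and then bound the number of boundary entries.

Let $T=\{UX^T+X'V^T\}$ be the tangent space at $L_0$, so that
$$\mathcal P_TQ=UU^TQ+QVV^T-UU^TQVV^T.$$
Write $H=\hat L-L_0$ and $H_\perp=\mathcal P_{T^\perp}H$. On $\Gamma$ we have $R=Z_0-H$.

*Lemma A.1 (After [3], [5]):* Every $Q$ supported on $\Delta$ satisfies
$$\|Q\|\le k\|Q\|_\infty,\qquad\|\mathcal P_TQ\|_\infty\le\|Q\|_\infty/20.$$
For every $X$ supported on $\Delta$, there is a $Q$ supported on $\Delta$ with $\mathcal P_\Delta\mathcal P_{T^\perp}Q=X$ and $\|Q\|_\infty\le2\|X\|_\infty$.

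*Proof:* The first bound is Schur's test. By (A1), each of the three terms of $\mathcal P_TQ$ has entries of magnitude at most $(\mu rk/m)\|Q\|_\infty$. This gives the second bound. Finally, take $Q=\sum_{a\ge0}(\mathcal P_\Delta\mathcal P_T)^aX$. ∎

*Lemma A.2:* If $|\mathcal P_\Gamma Z_0|\preceq\kappa\epsilon$ with $\kappa\le1$, then
$$\tfrac12\|H_\perp\|_*+s_r\big(r-\langle Y,UV^T\rangle\big)+(1-\kappa)\sum_{e\in\Gamma}\epsilon_e|Y_e|\le4\bar\epsilon m\sqrt r.\tag{11}$$
All three terms on the left are nonnegative.

*Proof:* Apply Lemma A.1 to $X=\mathcal P_\Delta(Y-UV^T)$. By (A2), $\|UV^T\|_\infty\le\lambda/4$, so $\|Q\|_\infty\le5\lambda/2$ and $\|Q\|\le1/2$.

The matrix $\Lambda=UV^T+\mathcal P_{T^\perp}Q$ agrees with $Y$ on $\Delta$. On $\Gamma$ it equals $UV^T-\mathcal P_TQ$. Since $\|\mathcal P_TQ\|_F\le\sqrt{2r}\|Q\|$, we obtain
$$\|\mathcal P_\Gamma\Lambda\|_\infty\le\lambda/2,\qquad\|\mathcal P_\Gamma\Lambda\|_1\le2m\sqrt r.$$

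The subgradient inequality at $L_0$ gives
$$\begin{aligned}\langle Y,L_0+H\rangle=\|\hat L\|_*&\ge\|L_0\|_*+\langle UV^T,H\rangle+\|H_\perp\|_*\\&\ge\|L_0\|_*+\langle\Lambda,H\rangle+\tfrac12\|H_\perp\|_*.\end{aligned}$$
Because $\|Y\|\le1$,
$$\|L_0\|_*-\langle Y,L_0\rangle=\sum_as_a(1-u_a^TYv_a)\ge s_r\big(r-\langle Y,UV^T\rangle\big)\ge0.$$
The first two terms of (11) therefore sum to at most
$$\langle Y-\Lambda,H\rangle=\sum_{e\in\Gamma}(Y-\Lambda)_e(Z_0-R)_e.$$

By (3), $Y_eR_e=\epsilon_e|Y_e|+\lambda|\hat S_e|$. Also, $|R_e|\le\epsilon_e+|\hat S_e|$. Each summand is thus at most
$$-(1-\kappa)\epsilon_e|Y_e|+2\epsilon_e|\Lambda_e|-\tfrac\lambda2|\hat S_e|.$$
Summing proves (11). ∎

Take $\kappa=1/2$ in (11) and use $|Y_e|=\lambda$ on $F$. This proves the upper bound of Theorem 2.1. From now on we work on $\mathcal E$ and take $\kappa=1$.

*Lemma A.3:* If $I$ and $J$ each omit at most $m/(64\mu)$ indices, then $I\times J$ contains at least $N/3$ tight entries.

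*Proof:* By (11) and (A3), $\langle Y,UV^T\rangle\ge3r/4$. Let $D_I$ denote coordinate projection onto $I$, and put $G=D_IUV^TD_J$. By (A1),
$$\|UV^T-G\|_*\le\sqrt r\big(\|D_{I^c}U\|_F+\|D_{J^c}V\|_F\big)\le r/4.$$
Also, $\|G\|_*\le r$ and $\|\mathcal P_\Delta Y\|\le\lambda k\le1/32$. Hence
$$\langle\mathcal P_\Gamma Y,G\rangle\ge\frac{3r}4-\frac r4-\frac r{32}\ge\frac r3.$$
Only tight entries in $I\times J$ contribute, and each contributes at most $\lambda\sqrt{\mu r}/m=r/N$. ∎

*Proof of Theorem 2.1 in case (a):* Let $\hat r=\operatorname{rank}\hat L$, and let $N'\ge N/3$ be the number of tight entries. The matrix $Y$ has at least $\hat r$ singular values equal to one, and $\|\mathcal P_\Delta Y\|\le1/32$. Thus
$$(31/32)^2\,\hat r\le\|\mathcal P_\Gamma Y\|_F^2\le\lambda^2N'\le N'/(9m).\tag{12}$$

Fix an integer $q$, a set of more than $2mq$ clean entries in one strict triangle, and a sign for each entry. As $L$ ranges over matrices of rank at most $q$, the vectors $\big((L-L_0)_e\pm\epsilon_e\big)_e$ form a polynomial image of $\mathbb R^{2mq}$. This image has Lebesgue measure zero. There are finitely many such choices. Almost surely, therefore, every solution has at most $4m\hat r+m$ boundary entries, where the last term covers the diagonal.

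By (A2),
$$N\ge4r/\lambda^2\ge36m.\tag{13}$$
Combining (12) and (13) gives
$$4m\hat r+m\le\Big(\frac49\Big(\frac{32}{31}\Big)^2+\frac1{12}\Big)N'\le\frac23N'.$$
Hence $|F|\ge N'/3\ge N/9$. ∎

At $\lambda=m^{-1/2}$ this dimension count gives no information. We replace exact rank by approximate rank, which (11) controls.

*Lemma A.4:* Let $Z$ be $\sigma$-smooth. Fix an integer $q\ge1$ and put $\eta=\sigma/(100\sqrt{\log m})$. Outside an event of probability at most $m^{-2}$, the following holds whenever $\|\mathcal P_\Gamma Z\|_\infty\le m\sigma$. For all $I$ and $J$, and every matrix $G$ that is entry-wise within $\eta$ on $I\times J$ of a matrix $K$ of rank at most $q$,
$$\#\{e\in\Gamma\cap(I\times J):|Z_e-G_e|=\epsilon_e\}\le\#\{e\in\Gamma:|Z_e-G_e|>\epsilon_e\}+Cmq\log m.$$

*Proof:* We treat one strict triangle, and compare the entries where $Z_e-G_e=\epsilon_e$ with those where $Z_e-G_e>\epsilon_e$. The other sign and the other triangle are handled in the same way. The diagonal contributes at most $m$.

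For $e\in\Gamma\cap(I\times J)$, put
$$b_e=\eta\lfloor(K_e+\epsilon_e)/\eta\rfloor-\eta,$$
so that $b_e\le G_e+\epsilon_e<b_e+3\eta$. Reset $b_e=\infty$ if $|b_e|>2m\sigma$, and set $b_e=\infty$ at all other entries. An entry with $Z_e=G_e+\epsilon_e$ is never reset.

Write $K$ as a product of $m\times q$ and $q\times m$ factors. The array $b$ is determined by $I$, $J$, and the signs of the polynomials $K_e+\epsilon_e-j\eta$ for integers $|j|\le2m\sigma/\eta+3$. There are at most $m^4$ of these, each quadratic in $2mq$ variables. By the Warren bound [17], [18], $p$ quadratics in $v$ real variables have at most $(Cp)^v$ sign patterns. Hence $b$ belongs to a deterministic family of at most $\exp(Cmq\log m)$ arrays.

Fix one array. List the triangle as $Z_{e_a}=X_a+\sigma g_a$, and put
$$\theta_a=(b_{e_a}-X_a)/\sigma,\qquad w=3\eta/\sigma.$$
If $\theta_a>3\sqrt{\log m}$, let $\xi_a=0$. Otherwise let
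$$\xi_a=\mathbf 1\{\theta_a\le g_a<\theta_a+w\}-\mathbf 1\{g_a\ge\theta_a+w\}.$$
In the latter case, the hazard rate bound gives
$$\frac{\bar\Phi(\theta_a+w)}{\bar\Phi(\theta_a)}\ge e^{-w(1+3\sqrt{\log m}+w)}\ge\frac23.$$
Since $\theta_a$ is $\mathcal F_{a-1}$-measurable, in that case
$$\mathbb E[2^{\xi_a}\mid\mathcal F_{a-1}]=1+\bar\Phi(\theta_a)-\tfrac32\bar\Phi(\theta_a+w)\le1.$$
It follows that $\mathbb P(\sum_a\xi_a\ge u)\le2^{-u}$. A union bound gives $\sum_a\xi_a\le Cmq\log m$ for all arrays at once, except with probability $e^{-m}$.

Except with probability $m^{-5/2}$, all the variables $g_a$ in both triangles have magnitude at most $3\sqrt{\log m}$. On that event, each entry of $\Gamma\cap(I\times J)$ with $Z_e=G_e+\epsilon_e$ has $\xi_a=1$. Each entry with $\xi_a=-1$ is clean and has $Z_e>G_e+\epsilon_e$. Adding the four cases proves the lemma. ∎

*Proof of Theorem 2.1 in case (b):* By (11) and the singular value decomposition, we can write $(H_\perp)_{ij}=\langle x_i,y_j\rangle$ with
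$$\sum_i\|x_i\|^2=\sum_j\|y_j\|^2\le8\bar\epsilon m\sqrt r.$$
Put $\tau=512\mu\bar\epsilon\sqrt r$, $I=\{i:\|x_i\|^2\le\tau\}$, and $J=\{j:\|y_j\|^2\le\tau\}$. Each set omits at most $m/(64\mu)$ indices. The restriction of $H_\perp-E$ to $I\times J$ has factorization norm at most $2\tau$.

By the Johnson–Lindenstrauss lemma [19], the inner products of $2m$ vectors of squared length at most $2\tau$ can be preserved to within $\eta$ in dimension $C(\tau/\eta)^2\log m$. Moreover, $\mathcal P_TH$ has rank at most $2r$. Thus $G=H-E$ is within $\eta$ on $I\times J$ of a matrix of rank at most
$$q=\big\lceil C\mu^2r(\bar\epsilon/\sigma)^2\log^2m\big\rceil.$$

On $\Gamma$ we have $R=Z-G$. By (4) and (A2), we also have $|Z_e|\le2\bar\epsilon\le m\sigma$ there. Lemma A.4 therefore applies. By (4), with $c$ small enough, its error term satisfies
$$Cmq\log m\le C'm\mu^2r(\bar\epsilon/\sigma)^2\log^3m\le N/9.$$
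So $I\times J$ contains at most $|F|+N/9$ boundary entries. Lemma A.3 now gives $N/3\le2|F|+N/9$, that is, $|F|\ge N/9$. ∎

## Appendix B: Proofs of Theorem 3.1 and Proposition 3.2

Both proofs pass to the limit of a strong background.

*Lemma B.1:* Let $\psi$ be a finite convex function of a matrix. Let $Y=UV^T+W$ with $W\in T^\perp$ and $\|W\|<1$. Suppose that
$$\mathcal H=\{H\in T:Y\in\partial\psi(S_0+Z_0-H)\}$$
is nonempty and bounded. For every $\delta>0$ and all sufficiently large $\rho$, every minimizer $H$ of $\|\rho L_0+H\|_*+\psi(S_0+Z_0-H)$ is within $\delta$ of $\mathcal H$.

*Proof:* Subtract $\|\rho L_0\|_*$ from the objective. The directional derivative of the nuclear norm at $L_0$ is $\langle UV^T,H\rangle+\|H_\perp\|_*$. As $\rho\to\infty$, the objective therefore converges pointwise to
$$\big[\|H_\perp\|_*-\langle W,H\rangle\big]+\big[\langle Y,H\rangle+\psi(S_0+Z_0-H)\big].$$
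The first bracket is minimized exactly on $T$. The second is minimized exactly where the subgradient condition holds. The limit thus has minimizer set $\mathcal H$.

Pointwise convergence of finite convex functions is uniform on compact sets. For large $\rho$, all values on the boundary of the $\delta$-neighborhood of $\mathcal H$ therefore exceed the value at a fixed point of $\mathcal H$. Convexity excludes minimizers outside that neighborhood. ∎

For the example (9), the limiting problem splits into assignment problems. Let $b=d^2$, and let $G$ be a $b\times b$ standard Gaussian matrix. Maximize $\langle G,P\rangle$ over matrices with entries in $[0,1]$ and all row and column sums equal to $d$. This polytope is integral, so the maximizer is almost surely a unique zero-one matrix. Linear programming duality provides *potentials* $p_i,q_j$ with
$$G_{ij}\ge p_i+q_j\ \text{ if }P_{ij}=1,\qquad G_{ij}\le p_i+q_j\ \text{ if }P_{ij}=0.\tag{14}$$

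*Lemma B.2:* Let $d$ be large and $\bar\Phi(t)=1/(100d)$. With probability at least $1-Cbe^{-cd}$, all potentials satisfying (14) obey
$$t-C/t\le p_i+q_j\le2\|G\|_\infty\qquad\text{for all }i,j.$$

*Proof:* Define $t'$ by $\bar\Phi(t')=1000/d$. The lower bound on the hazard rate gives $\delta:=t-t'\le C/t$. Chernoff's bound gives the following two properties with the stated probability.

1. Each row and column has at most $d/2$ entries above $t$, and more than $d$ entries above $t'$.
2. Each submatrix with $a\ge d/2$ rows and at least $b/8$ columns has more than $ad$ entries above $t'$. The same holds for $G^T$.

For the first property, the means are $d/100$ and $1000d$. For the second, the mean is at least $125ad\ge62b$. A given submatrix then fails with probability at most $e^{-7b}$, and there are at most $4^b$ submatrices.

Call an entry *low* if $P_{ij}=1$ and $G_{ij}\le t$. Call it *high* if $P_{ij}=0$ and $G_{ij}>t'$. By (14), $p_i+q_j\le t$ at low entries and $p_i+q_j\ge t-\delta$ at high entries. By the first property, each row and column has a high entry and at least $d/2$ low entries.

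Fix $i$ and $j$. Choose a high entry $(i,j_1)$, and let $I_1$ be the set of rows of the low entries in column $j_1$. Then $|I_1|\ge d/2$, and $p_{i'}\le p_i+\delta$ for $i'\in I_1$.

The rows $I_1$ contain only $d|I_1|$ ones of $P$. By the second property, the set $J$ of columns having a high entry in these rows omits fewer than $b/8$ columns. For $j'\in J$ we get $p_i+q_{j'}\ge t-2\delta$. Symmetrically, there is a set $I$ omitting fewer than $b/8$ rows such that $p_{i'}+q_j\ge t-2\delta$ for $i'\in I$.

There are at least $bd/2$ low entries, and fewer than $bd/4$ of them lie outside $I\times J$. Choose a low entry $(i',j')\in I\times J$. Then
$$p_i+q_j=(p_i+q_{j'})+(p_{i'}+q_j)-(p_{i'}+q_{j'})\ge t-4\delta.$$
For the upper bound, use the same identity with $i',j'$ chosen so that $P_{ij'}=P_{i'j}=1$. The first two terms are at most $\|G\|_\infty$, and $p_{i'}+q_{j'}\ge0$ by the lower bound. ∎

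*Proof of Theorem 3.1:* Partition matrices into $r^2$ blocks of size $b\times b$. The space $T$ consists of the matrices whose blocks have entries of the form $p_i+q_j$. Its complement consists of the matrices whose blocks have zero row and column sums.

In a block with Hadamard sign $h$, let $G$ be $h/\sigma$ times the noise block, and let $P$ be its optimal zero-one matrix. Define the corresponding block of $Y$ as $\lambda hP$. The block of $W=Y-UV^T$ is then
$$W'=\lambda h\big(P-(d/b)\mathbf 1\mathbf 1^T\big),$$
so $W\in T^\perp$.

These blocks are independent, and their laws are invariant under row and column permutations. They therefore have mean zero. Also, $\|W'\|\le\lambda d=r^{-1/2}$. The matrix $\mathbb EW'W'^T$ is a multiple of the projection onto $\mathbf 1^\perp$ and has trace at most $\lambda^2bd$. Its norm is thus at most $2d/m$, and the same holds for $\mathbb EW'^TW'$. The variance parameter of $W$ is consequently at most $2rd/m=2/d$. The matrix Bernstein inequality [20, Thm. 1.6] gives
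$$\mathbb P(\|W\|\ge1)\le2m\exp\Big(-\frac{1/2}{2/d+1/(3\sqrt r)}\Big)=o(1),$$
since $d,\sqrt r\ge\log^{3/2}m$. With probability $1-o(1)$, we also have Lemma B.2 in every block and $\|Z_0\|_\infty\le3\sigma\sqrt{\log m}$. We work on these events.

Apply Lemma B.1 with $\psi(R)=\lambda\|\mathcal S_\epsilon(R)\|_1$. Write a block of $H\in T$ as $H_{ij}=h(\sigma(p_i+q_j)-\epsilon)$. Then
$$h(Z_0-H)_{ij}=\epsilon+\sigma(G_{ij}-p_i-q_j).$$
Membership in $\mathcal H$ implies (14) in every block. Conversely, (14), Lemma B.2, and $\epsilon\ge6\sigma\sqrt{\log m}$ imply
$$-\epsilon/2\le h(Z_0-H)_{ij}\le\epsilon+|(Z_0)_{ij}|-\sigma(t-C/t).\tag{15}$$
Together, (14) and the left inequality give $Y\in\partial\psi(Z_0-H)$. Thus $\mathcal H$ is nonempty and bounded, and all its elements satisfy (15).

For large $\rho$, Lemma B.1 places every $\hat L-L_0$ within $\sigma/t$ of $\mathcal H$ entry-wise. Shrinking the residual by $\epsilon$ and using (15) proves the claim, with $C+1$ in place of $C$. The required size of $\rho$ is finite for each noise realization under consideration. A deterministic $\rho_0$ therefore suffices outside a further event of probability $1/m$. ∎

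*Proof of Proposition 3.2:* Eliminating $S$ from (10) leaves a Huber loss $\psi$. On $\Omega$, its gradient is $\lambda R_{ij}/\epsilon$ clipped to $[-\lambda,\lambda]$. Put $Z'=\lambda Z_0/\epsilon$, and apply Lemma A.1 to
$$X=\mathcal P_\Delta\big(\lambda\operatorname{sign}(\mathcal P_\Omega S_0)-UV^T-\mathcal P_{T^\perp}Z'\big).$$
This gives $\|Q\|_\infty\le3\lambda$. Set
$$Y=UV^T+\mathcal P_{T^\perp}(Z'+Q),\qquad H=\frac\epsilon\lambda\big(\mathcal P_T(Z'+Q)-UV^T\big)\in T.$$
Then $\|Y-UV^T\|\le1/2+3/32<1$, and
$$Z_0-H=\frac\epsilon\lambda(Y-Q),\qquad\|Y-Q\|_\infty\le\Big(\frac14+\frac14+\frac3{20}\Big)\lambda<\lambda.$$

The residual $S_0+Z_0-H$ is therefore strictly smaller than $\epsilon$ in magnitude on $\Gamma$. At each observed anomaly it is strictly larger and has the sign of $S_0$. It follows that $Y=\nabla\psi(S_0+Z_0-H)$, so $H\in\mathcal H$.

Any other element of $\mathcal H$ agrees with $H$ on $\Gamma$. The difference lies in $T$ and is supported on $\Delta$, so it vanishes by Lemma A.1. By Lemma B.1, the strict inequalities persist for all sufficiently large $\rho$. ∎
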